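# Railway Corridor Maintenance and Minimum Additive Bases: Almost-Polynomial Hardness under ETH and Approximability

Claude

*Autonomous unpublished manuscript*

**Abstract**
Scheduling maintenance jobs in a railway corridor so that few trains are canceled is a special case of the minimum hitting set of bundles problem. It is solvable in polynomial time for one direction of traffic and NP-hard for two. We study the bidirectional problem with $m$ jobs and a regular timetable of $n$ trains per direction. For some $c>0$, it has no polynomial-time $m^{c/\log\log m}$-approximation unless the Exponential Time Hypothesis (ETH) fails. For every $\varepsilon>0$, it has no polynomial-time $2^{(\log n)^{1-\varepsilon}}$-approximation unless NP has quasi-polynomial-time algorithms. The same bounds hold for finding a smallest additive basis of an $m$-element subset of $\{1,\dots,n\}$. On the positive side, we give an $O(m^{2/5}\log m)$-approximation algorithm for the corridor problem and an $O(m^{2/5})$-approximation algorithm for additive bases.

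**Keywords** Hitting set · Maintenance scheduling · Hardness of approximation · Additive bases

## 1 Introduction

An instance of the MINIMUM HITTING SET OF BUNDLES PROBLEM (MHSB) [2] consists of a ground set $\Omega$ and a family $\mathcal F$. Each $F\in\mathcal F$ is a set of subsets of $\Omega$, called *bundles*. A set $S\subseteq\Omega$ *hits* $F$ if it contains a bundle of $F$, and we seek a smallest $S$ that hits all of $\mathcal F$. Gottschau and Leichter [12] studied the case 2-DIM MHSIB, in which $\Omega=N_1\dot\cup N_2$ consists of two ordered sets and every bundle meets each of them in an interval.

Their motivation was the railway model of Eskandarzadeh et al. [8]. Trains cross a corridor in both directions at a common speed and with a fixed headway. Each maintenance job blocks a section for a given duration, at a time of our choice within a window. All trains that meet a blocked section are canceled.

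After scaling, train $i$ passes position $x\in[0,\Lambda]$ at time $i+x$ in one direction and at time $i+\Lambda-x$ in the other. A job that blocks $[x,x']$ during $[\tau,\tau+p]$ therefore cancels the trains with indices in $[\tau-x',\tau+p-x]$ and $[\tau-\Lambda+x,\tau+p-\Lambda+x']$, respectively. These intervals have equal length and slide together as $\tau$ varies.

**Definition 1** In a *corridor instance*, $N_1$ and $N_2$ are copies of $[n]$ and there are $m$ sets, called *jobs*. Job $j$ has a length $\lambda_j>0$, an offset $o_j$ and a closed interval $T_j$, its *window*. Every $t\in T_j$ yields a bundle, consisting of the elements of $N_1$ in $[t,t+\lambda_j]$ and the elements of $N_2$ in $[t+o_j,t+o_j+\lambda_j]$. We assume that the timetable covers all windows, that is, all integers in these intervals belong to $[n]$. The instance is a *unit instance* if all lengths are 1, all offsets are integers and no window is a single point.

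In a unit instance, the inclusion-minimal bundles of job $j$ are pairs of the form $i\in N_1$, $i+o_j\in N_2$. Hence the offsets must be covered by the differences of two small sets.

This connects the problem to a second application. An *additive basis* of a finite set $D$ of positive integers is a set $B\subseteq\mathbb Z$ with $D\subseteq B+B$. The MINIMUM ADDITIVE BASIS PROBLEM asks for a smallest one. For this problem we write $m=|D|$ and $n=\max D$.

### 1.1 Related Work

Angel et al. [2] approximate MHSB within $F_{\max}$, the largest number of bundles of a set. In a corridor instance, $F_{\max}$ can be of order $n$. With one direction of traffic, the corridor problem is solvable in polynomial time [8, 15]. With two directions it is NP-hard [8]. Gottschau and Leichter [12] give further hardness results and algorithms for 2-DIM MHSIB with $F_{\max}=2$.

If arbitrary pairs are allowed as bundles, we obtain the minimum rainbow subgraph problem. It has an $O(n^{1/3}\log n)$-approximation on $n$ elements [19] and contains Min-Rep; see also [6]. Min-Rep cannot be approximated within $2^{(\log n)^{1-\varepsilon}}$ unless NP has quasi-polynomial-time algorithms [16]. This does not carry over directly to corridor instances. A Min-Rep constraint is an arbitrary relation, whereas a unit job prescribes only a difference and a window.

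Erdős and Newman [7] studied the size of a smallest additive basis. The computational problem appears, in a slight variant, under the names minimum 2-generating set and [2]-sumset cover, and is APX-hard [5, 9]. Deciding whether a set is exactly a sumset is NP-complete [1]. The basis $D\cup\{0\}$ is an $O(\sqrt m)$-approximation. We know of no published guarantee with a smaller exponent of $m$.

### 1.2 Our Results

**Hardness of approximation:** In Sect. 2, we show that neither problem can be approximated within $m^{c/\log\log m}$ under ETH, for some $c>0$. If NP has no quasi-polynomial-time algorithms, neither can be approximated within $2^{(\log n)^{1-\varepsilon}}$. This is the bound quoted above for Min-Rep. It holds for unit instances in which the jobs differ only in their offsets.

**Approximation algorithms:** In Sect. 3, we give a polynomial-time $O(m^{2/5})$-approximation algorithm for unit instances and for additive bases. For all corridor instances we obtain the factor $O(m^{2/5}\log m)$.

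**Remark 1** Let $\sigma(D)$ be the minimum of $|A|+|B|$ over all $A,B\subseteq\mathbb Z$ with $D\subseteq A+B$. A smallest additive basis of $D$ has size between $\sigma(D)/2$ and $\sigma(D)$. We therefore work with $\sigma(D)$.

**Remark 2** Logarithms have base 2 and algorithms are deterministic. We use ETH [14] only through its consequence that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

## 2 Hardness of Approximation

The lower bounds in this section hold even if all numbers are given in unary.

**Theorem 1** *Consider either unit corridor instances in which all jobs have the same window, or the minimum additive basis problem. There is a constant $c>0$ such that no algorithm with running time polynomial in $n+m$ has approximation guarantee*

*(i) $2^{(\log n)^{1-\varepsilon}}$ for a fixed $\varepsilon\in(0,1)$, unless NP has quasi-polynomial-time algorithms; or*

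*(ii) $m^{c/\log\log m}$ or $n^{c/(\log\log n)^2}$, unless ETH fails.*

We need two results from the literature. In a *two-prover game*, a verifier draws a pair of questions, sends one to each prover, and accepts or rejects their answers. The *value* is the maximum acceptance probability of provers who do not communicate. In the *$r$-fold repetition*, $r$ independent pairs are asked at once and all $r$ tests must pass.

**Theorem 2** (Håstad [13]) *For every $\eta>0$ there is a polynomial-time reduction from 3-SAT to systems of equations $x+y+z=b$ over $\mathbb F_2$ with the following property. If the formula is satisfiable, some assignment violates at most an $\eta$ fraction of the equations. Otherwise, every assignment violates at least a third of them.*

**Theorem 3** (Raz [18]) *There is an absolute constant $\gamma\in(0,1]$ such that the following holds for all $r$. If a two-prover game has four possible answers per prover and value at most $26/27$, then its $r$-fold repetition has value at most $2^{-\gamma r}$.*

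We derive Theorem 1 from the following reduction.

**Theorem 4** *Given a 3-SAT formula on $\nu$ variables, with $\nu$ sufficiently large, and an integer $r\ge\log\nu$, we can compute in time $2^{O(r\log^2\nu)}$ an integer $Q\ge 2^r$ and a set $D$ of positive integers such that*

*(i) $Q\le|D|\le 2^{O(r\log\nu)}$ and $\max D\le 2^{O(r\log^2\nu)}$;*

*(ii) if the formula is satisfiable, then $D\subseteq A+B$ for sets $A,B$ of positive integers with $|A|+|B|\le 2\cdot2^{\gamma r/8}Q$; and*

*(iii) if the formula is unsatisfiable, then $\sigma(D)>2^{\gamma r/4}Q$.*

**Proof** We first build a game whose test depends only on the sum of the two answers. Each pair of questions then contributes many accepted sums to $D$. Honest provers cover all these sums with a short list of answers on one side and an entire parity class on the other.

The main difficulty is that an arbitrary solution is just a pair of sets of integers, with no indication of which integer answers which question. We recover this information by cutting the solution into pieces of small radius. The final decoding of lists is the usual one for Min-Rep [16]. Feige and Reichman [11] earlier used two-variable equations with low completeness to obtain hardness for maximization. Here every sum has to be covered.

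*The game.* Fix a constant $\eta>0$ and an even constant $L$ with
$$1+\eta\le 2^{\gamma/8}\qquad\text{and}\qquad(1+2/L)^2\le2^{\gamma/8},$$
and put $s:=L^2/2$. Apply Theorem 2. Replace each variable $x$ by three copies $x^1,x^2,x^3$, and each equation $x+y+z=b$ by
$$x^1+y^2+z^3=b,\qquad y^1+z^2+x^3=b,\qquad z^1+x^2+y^3=b.$$
Now every variable always occurs in the same position $i\in[3]$, which we call its *type*.

If all three new equations hold, then the assignment $x:=x^1+x^2+x^3$ satisfies the old one. Hence, for an unsatisfiable formula, every assignment violates at least $1/9$ of the new equations. For a satisfiable formula, some assignment still violates at most an $\eta$ fraction. Let $M=\nu^{O(1)}$ be the number of new equations, and let $b_e$ be the right-hand side of equation $e$.

Let $V_0$ contain $3s$ copies of every equation, and let $W_0$ be the set of the $3M$ occurrences of variables. The verifier chooses $v\in V_0$ and $i\in[3]$ uniformly. If $v$ is a copy of $e$, it then chooses a uniform occurrence $w\in W_0$ of the $i$-th variable of $e$. Both $v$ and $w$ are uniformly distributed. Given $v$, every $w$ has probability at most $1/3$.

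For $x\in\mathbb Z^2$, define modulo 2
$$\chi_1(x):=x_1,\qquad\chi_2(x):=x_2,\qquad\chi_3(x):=x_1+x_2.$$
Write $\chi_w:=\chi_i$ if $w$ has type $i$. Put $b(v,w):=b_e$ if $i=3$ and $b(v,w):=0$ otherwise. The provers answer $x,y\in\{0,1\}^2$, and the verifier accepts if
$$\chi_w(x+y)=b(v,w).$$
In other words, the first answer proposes the values $\chi_1(x),\chi_2(x),\chi_3(x)+b_e$, which satisfy $e$. The verifier compares the $i$-th of them with $\chi_w(y)$.

Suppose that the formula is unsatisfiable, and fix strategies for the provers. Assign to every variable the value $\chi_w(y)$ given by the second prover at a uniformly random occurrence $w$. At least $1/9$ of the equations are violated. In each of them, the first prover disagrees with this assignment in at least one of the three positions. The value is therefore at most $26/27$.

We pass to the $r$-fold repetition, with question sets $V:=V_0^r$ and $W:=W_0^r$, and set
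$$Q:=|V|=(3sM)^r=s^r|W|.$$
A pair $(v,w)\in V\times W$ is *admissible* if it is asked with positive probability. This probability is at most $1/(3^rQ)$. For an admissible pair let
$$\Delta(v,w):=\bigl\{\delta\in([L]^2)^r:\ \chi_{w_\ell}(\delta_\ell)=b(v_\ell,w_\ell)\text{ for all }\ell\in[r]\bigr\}.$$
Since $L$ is even, $|\Delta(v,w)|=s^r$. If $x,y\in\mathbb Z^{2r}$ satisfy $x+y\in\Delta(v,w)$, then the verifier accepts their residues modulo 2.

*The set $D$.* We work in $\mathbb Z^{V\cup W}\times\mathbb Z^{2r}$ and call the two components of a vector its *name* and its *label*. Let $\mathbf 1_z$ be the unit vector of question $z$. The *job vectors* are
$$(\mathbf 1_v+\mathbf 1_w,\ \delta)\qquad\text{for $(v,w)$ admissible and }\delta\in\Delta(v,w).$$
There are at least $Q$ and at most $Q^2$ of them.

We map these vectors to integers using a standard power-sum encoding. Put
$$h:=\lceil 8(\log(3sM)+1)/\gamma\rceil=O(\log\nu),\qquad t:=4h+2.$$
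Number the questions $1,\dots,|V|+|W|$, and let $P$ be the smallest prime greater than $|V|+|W|+t$. Define the homomorphism
$$\psi(\alpha,\delta):=\sum_{j=1}^{2r}\delta_j(tL)^{j-1}+(tL)^{2r}\sum_{j=1}^{t}\Bigl(\sum_z\alpha_z\,(z^j\bmod P)\Bigr)(tP)^{j-1},$$
where $\delta_j$ now denotes the $j$-th of the $2r$ integer coordinates. Let $D$ be the image of the job vectors under $\psi$. We claim:

$(*)$ *If a signed sum of at most $2h+1$ job vectors is mapped to $0$ by $\psi$, then it is the zero vector.*

Such a sum $(\alpha,\delta)$ satisfies $|\delta_j|<tL$ and $\sum_z|\alpha_z|\le t$. Thus every digit in the definition of $\psi$ is smaller in absolute value than its base. If $\psi(\alpha,\delta)=0$, considering the lowest nonzero digit shows that all digits vanish. Hence $\delta=0$ and $\sum_z\alpha_zz^j\equiv0\pmod P$ for all $j\in[t]$. At most $t$ entries of $\alpha$ are nonzero, so the Vandermonde determinant gives $\alpha\equiv0\pmod P$. As $|\alpha_z|\le t<P$, we get $\alpha=0$. This proves $(*)$.

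In particular, $\psi$ is injective on the job vectors. Moreover,
$$\log\max D=O\bigl(r\log(tL)+t\log(tP)\bigr)=O(r\log^2\nu).$$
This gives (i) and the running time.

*Satisfiable formulas.* Fix an assignment that violates at most an $\eta$ fraction of the equations. Let $v\in V_0$ be a copy of an equation whose variables have the values $a_1,a_2,a_3$. Put
$$X_v:=\begin{cases}\{(a_1,a_2)\}&\text{if the equation holds},\\ \{(a_1,a_2),(1-a_1,a_2)\}&\text{otherwise}.\end{cases}$$
For an occurrence $w\in W_0$ of a variable with value $a$, put
$$Y_w:=\{y\in\{0,\dots,L+1\}^2:\chi_w(y)=a\}.$$
Whenever $v$ and $w$ can be asked together, some $x\in X_v$ satisfies $\chi_w(x)+b(v,w)=a$. For every $\delta\in[L]^2$ with $\chi_w(\delta)=b(v,w)$, we then have $\delta-x\in Y_w$.

For $v\in V$ and $w\in W$, let $X_v$ and $Y_w$ be the products of these sets over the $r$ coordinates. Then $\Delta(v,w)\subseteq X_v+Y_w$ for all admissible pairs. So $D\subseteq A+B$ for the sets of positive integers
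$$A:=\{\psi(\mathbf 1_v,x):v\in V,\ x\in X_v\},\qquad B:=\{\psi(\mathbf 1_w,y):w\in W,\ y\in Y_w\}.$$
We have $|A|\le(1+\eta)^rQ$ and $|B|\le|W|\bigl((L+2)^2/2\bigr)^r=(1+2/L)^{2r}Q$. This proves (ii).

*Unsatisfiable formulas.* Suppose that $D\subseteq A+B$ with $p:=|A|+|B|\le2^{\gamma r/4}Q$. Form a bipartite graph on disjoint copies of $A$ and $B$. For each $d\in D$, insert one edge $\{a,b\}$ with $a+b=d$, and mark it with the job vector of $d$.

We cover this graph by *clusters*, using the ball-growing method of Awerbuch [3]. Pick a root in the remaining graph, and let $C_j$ be the ball of radius $j$ around it in that graph. Some $j\in\{0,\dots,h-1\}$ satisfies $|C_{j+1}|\le p^{1/h}|C_j|$, since otherwise $|C_h|>p$. Declare $C_{j+1}$ a cluster, delete $C_j$, and repeat until no vertex remains.

Every edge lies inside the cluster that is created when the first of its endpoints is deleted. By the choice of $h$, we have $p^{1/h}\le2^{\gamma r/8}$. The sum $p'$ of the cluster sizes therefore satisfies
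$$p'\le p^{1+1/h}\le2^{3\gamma r/8}Q.$$

In each cluster, fix a breadth-first search tree from its root $\rho$. Assign to every vertex $a$ of the cluster a vector $\hat a$, its *lift*, as follows. The root has lift $0$. If $b$ is a child of $a$ and their edge is marked $\mathbf d$, then $\hat b:=\mathbf d-\hat a$. A vertex receives one lift for each cluster that contains it, so there are $p'$ lifts in total.

By induction on the depth, $\psi(\hat a)=a-\rho$ for the vertices on the side of the root, and $\psi(\hat b)=b+\rho$ for those on the other side. Now let $\{a,b\}$ be any edge inside the cluster, marked $\mathbf d$. Then $\psi(\hat a+\hat b-\mathbf d)=0$. Each lift is a signed sum of at most $h$ job vectors, so $(*)$ gives
$$\hat a+\hat b=\mathbf d.\tag{1}$$

We say that a lift *mentions* a question if the corresponding entry of its name is nonzero. A lift mentions at most $h$ questions from $V$ and at most $h$ from $W$. For a question $z$, let $Z_z$ be the set of labels of all lifts that mention $z$. With $G:=h2^{3\gamma r/8}$, a random pair $(v,w)$ drawn by the verifier satisfies
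$$\mathbb E|Z_v|\le\frac{hp'}{|V|}\le G,\qquad\mathbb E|Z_w|\le\frac{hp'}{|W|}\le Gs^r.\tag{2}$$

Call $(v,w)$ *exposed* if a single lift mentions both $v$ and $w$. There are at most $h^2p'$ exposed pairs. The verifier asks one with probability at most
$$\frac{h^2p'}{3^rQ}\le h^22^{-r}\le\frac14.$$

Let $(v,w)$ be admissible and not exposed, and let $\delta\in\Delta(v,w)$. By (1), the vector $(\mathbf 1_v+\mathbf 1_w,\delta)$ is the sum of two lifts. Each of $v$ and $w$ is mentioned by one of them, and neither lift mentions both. Hence $\delta\in Z_v+Z_w$. It follows that at least $s^r$ pairs in $Z_v\times Z_w$ are accepted.

By (2) and Markov's inequality, with probability at least $1/4$ the pair $(v,w)$ is not exposed and satisfies $|Z_v|\le4G$ and $|Z_w|\le4Gs^r$. Let each prover answer question $z$ with a uniformly random element of $Z_z$, reduced modulo 2, or arbitrarily if $Z_z$ is empty. The verifier accepts with probability at least
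$$\frac14\cdot\frac{s^r}{16G^2s^r}=\frac{2^{-3\gamma r/4}}{64h^2}>2^{-\gamma r}.$$
The last inequality holds for large $\nu$, since $r\ge\log\nu$ and $h=O(\log\nu)$. Fixing the random choices of the provers contradicts Theorem 3. This proves (iii). □

**Proof of Theorem 1** Let $D$ be given by Theorem 4 and put $n_0:=\max D$. Construct a unit instance with $n=2n_0$ that has, for each $d\in D$, one job with offset $d$ and window $[1/2,n_0-1/2]$.

If $S_1\subseteq N_1$ and $S_2\subseteq N_2$ together hit all jobs, then $D\subseteq(-S_1)+S_2$. Thus the optimum is at least $\sigma(D)$. Conversely, let $A$ and $B$ be as in Theorem 4 (ii), with all elements larger than $n_0$ discarded. Then
$$S_1:=\{n_0+1-a:a\in A\},\qquad S_2:=\{n_0+1+b:b\in B\}$$
hit all jobs. Together with Remark 1, this shows that a $2^{\gamma r/8-2}$-approximation for either problem decides 3-SAT in time $2^{O(r\log^2\nu)}$.

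(i) Choose $r:=\lceil(\log\nu)^{3/\varepsilon}\rceil$. The running time is quasi-polynomial in $\nu$, and $(\log n)^{1-\varepsilon}=o(r)$.

(ii) Choose $r:=\lceil\sqrt\nu\rceil$. The running time is $2^{o(\nu)}$. We have $\log m=O(r\log r)$ and $\log n=O(r\log^2r)$. Hence both $\log m/\log\log m$ and $\log n/(\log\log n)^2$ are $O(r)$, and any sufficiently small $c$ works. □

**Remark 3** The bound for unsatisfiable formulas does not use the windows. We may therefore enlarge the windows and the timetable until all jobs have the same release date and deadline in real time. The jobs then differ only in their location.

Theorem 1 also holds for the variant in [5, 9], which asks for a set $X$ of positive integers with $D\subseteq X\cup(X+X)$. Indeed, the set $A\cup B$ from Theorem 4 (ii) is feasible for this variant, and $X\cup\{0\}$ is always an additive basis.

## 3 Approximation Algorithms

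Two distinct minimal bundles of a unit job are disjoint. Our algorithm uses only this property.

**Definition 2** An instance of MHSB on $N_1\dot\cup N_2$ is a *matching instance* if every bundle consists of one element of $N_1$ and one element of $N_2$, and the bundles of each set are pairwise disjoint. Different sets may share bundles. We write $m:=|\mathcal F|$.

**Theorem 5** *There are polynomial-time algorithms with approximation guarantee*

*(i) $O(m^{2/5})$ for matching instances, and hence for unit corridor instances;*

*(ii) $O(m^{2/5})$ for the minimum additive basis problem, even with numbers given in binary; and*

*(iii) $O(m^{2/5}\log m)$ for all corridor instances.*

The *density* of a nonempty set $S\subseteq\Omega$ is the number of sets it hits, divided by $|S|$. We search for dense sets around common neighborhoods, an idea taken from algorithms for the densest $k$-subgraph problem [4, 10].

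**Lemma 1** *In a matching instance with optimum $k$, we can find in polynomial time a set of density at least $m^{3/5}/(64k)$.*

**Proof** For $a\in N_1$, let $\Gamma(a)$ be the set of elements of $N_2$ that form a bundle with $a$. Every set has at most one bundle containing $a$, so $|\Gamma(a)|\le m$.

Put $\kappa:=\lceil\sqrt m\rceil$. Among the $x\in N_1$ with $\Gamma(a)\cap\Gamma(x)\neq\emptyset$, let $X_a$ consist of $\kappa$ elements for which this intersection is largest, or of all of them if there are fewer. The *seeds* are the nonempty sets
$$\{a\},\qquad X_a,\qquad\Gamma(a)\cap\Gamma(x)\qquad(a,x\in N_1).$$
Each seed lies on one side of the ground set. Adding a prescribed number of elements from the other side so as to hit the most sets is a maximum coverage problem. The greedy algorithm solves it within the factor $1-1/e>1/2$ [17]. We try all seeds and all numbers, and return the densest result.

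Put $R:=m^{3/5}/k$ and $q:=m^{2/5}$. It suffices to show that some seed can be extended by elements of the other side to a set of density at least $R/32$. If some bundle belongs to at least $R$ sets, this bundle is such an extension. We may therefore assume that every bundle belongs to fewer than $R$ sets. In particular, $R>1$ and $k<m^{3/5}$.

Fix an optimal solution $S^*$, and choose for every set one bundle inside $S^*$. These bundles form a multigraph with $k$ vertices and $m$ edges, and distinct edges represent distinct sets. Repeatedly delete vertices of degree less than $m/(2k)=Rq/2$. Fewer than $m/2$ edges are lost, so a nonempty multigraph $H$ of minimum degree at least $Rq/2$ remains. Every vertex of $H$ has at least $q/2$ distinct neighbors.

Fix a vertex $a\in N_1$ of $H$ and a set $Y$ of $\lceil q/2\rceil$ of its neighbors in $H$. At least $Rq^2/4$ edges of $H$ meet $Y$. If at least $Rq^2/8$ of them end in $X_a$, then $X_a\cup Y$ has density at least $R/32$, because $|X_a\cup Y|\le4\sqrt m\le4q^2$.

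Otherwise, at least $Rq^2/8$ of these edges end outside $X_a$, and they join at least $q^2/8$ distinct pairs. So some vertex $x\notin X_a$ of $H$ has at least $q^2/(8k)$ neighbors in $Y$. These neighbors belong to the seed $Z:=\Gamma(a)\cap\Gamma(x)$. Consequently, $Z\cup(S^*\cap N_1)$ hits at least
$$\frac{q^2}{8k}\cdot\frac{Rq}{2}=\frac{R^2m^{3/5}}{16}$$
sets. If $|Z|\le Rm^{3/5}$, this extension has at most $2Rm^{3/5}$ elements and hence density at least $R/32$.

It remains to consider $|Z|>Rm^{3/5}$. Since $x\notin X_a$, we have $|X_a|=\kappa$, and every element of $X_a$ forms a bundle with at least $|Z|$ elements of $\Gamma(a)$. Let $n_F$ be the number of bundles of $F$ inside $X_a\cup\Gamma(a)$. Then $\sum_Fn_F\ge\kappa|Z|$. As the bundles of $F$ are disjoint, $n_F\le\kappa$ and their elements in $\Gamma(a)$ are distinct.

Extend $X_a$ by including each element of $\Gamma(a)$ independently with probability $1/\kappa$. The set $F$ is hit with probability
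$$1-(1-1/\kappa)^{n_F}\ge\frac{n_F}{2\kappa}.$$
In expectation, the extension hits at least $|Z|/2$ sets and has at most $\kappa+m/\kappa\le3\sqrt m$ elements. Some outcome therefore has density at least $|Z|/(6\sqrt m)\ge R/6$. □

**Proof of Theorem 5** (i) Apply Lemma 1 repeatedly to the sets not yet hit, and return the union of the results. In each step, divide the number of chosen elements equally among the newly hit sets. Let $k$ be the optimum of the original instance. No residual instance has a larger optimum, so the set that is hit $i$-th from last is charged at most $64k/i^{3/5}$. Summing over $i\in[m]$ gives $O(km^{2/5})$.

(ii) Let $N_1$ and $N_2$ be copies of $\mathbb Z$. For each $d\in D$, introduce a set whose bundles are the pairs with sum $d$. This is an infinite matching instance with optimum $\sigma(D)$.

Replacing a solution $(A,B)$ by $(A-a,B+a)$ preserves all sums. In the proof of Lemma 1, we may thus take $a=0$. We have $\Gamma(x)=D-x$, so only elements $x\in D-D$ contribute to seeds. When extending a seed, we need only consider the at most $m$ neighbors of each of its elements. Hence every step runs in polynomial time, and the claim follows as in (i), using Remark 1.

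(iii) Let OPT denote the optimum. We partition the jobs into groups and take the union of solutions for the groups.

First, consider a job with $\lambda_j<1$. Each of its bundles has at most one element per side. The real values of $t$ that yield a given two-element bundle form a closed interval. Every $t$ outside this interval at distance less than $1-\lambda_j$ from it yields a proper subset of the bundle. So a two-element bundle is either the only bundle of the job or not inclusion-minimal.

We include all bundles that are forced in this way, at total cost at most OPT, and discard jobs that have an empty bundle. The remaining jobs with $\lambda_j<1$ form an ordinary hitting set instance. The greedy algorithm solves it within $O(\log m)$ [20].

Next, let $\lambda$ be the largest length, and assume $\lambda\ge1$. Then $\mathrm{OPT}\ge2\lfloor\lambda\rfloor\ge\lambda$. For every job with $1\le\lambda_j\le\lambda/m$ we choose an arbitrary bundle, which has at most $4\lambda_j$ elements. This costs at most $4\,\mathrm{OPT}$ in total.

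The other jobs form $O(\log m)$ groups of the form $\ell\le\lambda_j<2\ell$, where $\ell\ge1$ is a power of two. Fix a group. On each side, let *block* $i$ consist of the elements in $[i\ell,(i+4)\ell)$. Define a matching instance on the blocks by giving job $j$ the pairs
$$\bigl(\lfloor t/\ell\rfloor,\ \lfloor t/\ell\rfloor+\lfloor o_j/\ell\rfloor\bigr),\qquad t\in T_j.$$
The original bundle for $t$ is contained in the corresponding two blocks. A solution with $k'$ blocks therefore yields a solution for the group with at most $4\ell k'$ elements.

Conversely, the bundle for $t$ has at least $\ell$ elements in each of these two blocks, and every element lies in four blocks. So the matching instance has optimum at most $4\,\mathrm{OPT}/\ell$. By (i), the group costs $O(m^{2/5})\,\mathrm{OPT}$. Summing over all groups proves the claim. □

## 4 Conclusion

Under ETH, adding a second direction of traffic turns a polynomial-time solvable problem into one that is hard to approximate within an almost polynomial factor. This needs neither irregular timetables, nor different durations, nor individual deadlines.

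A gap remains between the lower bound $m^{c/\log\log m}$ and the upper bound $O(m^{2/5}\log m)$, and we do not prove hardness within $m^\delta$ for a fixed $\delta>0$. The loss in Theorem 4 comes from parallel repetition, where each round multiplies the size by a polynomial but the gap only by a constant. It is also open whether the guarantee of Theorem 5 extends to irregular timetables, where the reduction to matching instances no longer applies.
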